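# Value non-existence for zero-sum ergodic stochastic differential games at the critical dissipativity constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study zero-sum ergodic stochastic differential games with degenerate noise when the monotonicity constant $K$ of the drift equals the squared Lipschitz constant $C_\sigma^2$ of the diffusion. Li, Li, Li and Zhao proved that a value exists for $K>C_\sigma^2$ if the diffusion is bounded and the Isaacs condition holds. We show that the strict inequality cannot be relaxed, even if the value is allowed to depend on the initial state. For every $K\ge0$ we construct a twelve-parameter family of games in $\mathbb R^{16}$ with $K=C_\sigma^2$ which satisfies all their other assumptions. Each player has two actions, the drift is linear, and on an invariant ball the diffusion is linear and the payoff is quadratic. For almost every parameter and almost every initial state in this ball, the lower ergodic value is strictly smaller than the upper one, and neither the finite horizon nor the discounted values converge. As an application, we obtain strictly dissipative deterministic games whose values have no limit as the dissipation vanishes.

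## 1 Introduction

When the noise of a stochastic differential game (SDG) is degenerate, its long-run behaviour is usually controlled through a stability property of the dynamics. Consider the state equation and the average payoff
$$dZ_t=b(Z_t,u_t,v_t)\,dt+\sigma(Z_t,u_t,v_t)\,dB_t,\qquad Z_0=z,\tag{1.1}$$
$$J(T,z,u,v)=\frac1T E\Big[\int_0^Tf(Z_t,u_t,v_t)\,dt\Big].\tag{1.2}$$
Player 1 chooses $u$ and minimises, while Player 2 chooses $v$ and maximises. Suppose that the coefficients are Lipschitz in the state, that $\sigma$ is bounded with Lipschitz constant $C_\sigma$, and that
$$2\langle z-z',b(z,u,v)-b(z',u,v)\rangle\le-K|z-z'|^2.\tag{1.3}$$
For $K>C_\sigma^2$, Li, Li, Li and Zhao [6, Theorems 3.2 and 4.2] proved that the finite horizon values converge. They also proved that, under the Isaacs condition, the upper and lower ergodic values $\rho^+$ and $\rho^-$ are one and the same constant.

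We ask what remains of these results when $K=C_\sigma^2$. Independence of the initial state is lost for a simple reason: the classical equation $dZ=-\frac12Z\,dt+iZ\,dB$ in $\mathbb C$ preserves $|Z|$. The question is therefore whether $\rho^+(z)=\rho^-(z)$ for each $z$, and whether the finite horizon and discounted values still converge.

Earlier work suggests a positive answer, because the critical dynamics is nonexpansive in mean square. For one player and a compact invariant set, nonexpansivity gives a limit value; see Quincampoix, Renault [8] and Buckdahn, Goreac, Quincampoix [2]. For two players, Cannarsa, Quincampoix [4] and Buckdahn, Li, Zhao [3] obtained convergence of the discounted values under an additional radial monotonicity condition on the Hamiltonian.

In discrete time, games without a limit value were found by Vigeral [10] and Ziliotto [11]. The closest to ours is the nonexpansive example of Laraki, Renault [5], where each player controls his own state. In these games a player trades waiting time against a small irreversible loss, a mechanism analysed by Sorin, Vigeral [9]. We borrow this idea.

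In the finite-state examples of [5, 10] the oscillation is written into data that are not semi-algebraic; compare the convergence theorems of Bolte, Gaubert, Vigeral [1]. The example of [11] has finite data and a hidden state, but Novikov [7] showed that the divergence in a game of that type can disappear in continuous time. The Hamilton–Jacobi counterexample of Ziliotto [12] concerns the correctors of a coercive equation, whose ergodic constant does exist.

Our games are linear-quadratic on an invariant ball, and their parameters are two skew-symmetric $4\times4$ matrices $A,A'$. The main results are as follows.

1) For every $K=C_\sigma^2\ge0$, almost every pair $(A,A')$ and almost every $z$ in the ball, we have $\rho^-(z)<\rho^+(z)$, and the finite horizon and discounted values diverge (Theorem 4.1). At a distinguished state $z^*$, the values are exactly $\rho^\pm(z^*)=\pm1$.

2) At $z^*$, the value exists and equals $-1$ for a dense set of pairs, and equals $1$ for another dense set. The finite horizon and discounted values at $z^*$ diverge for a dense set of pairs with rational entries (Theorem 4.2).

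3) There are deterministic games satisfying the assumptions of [6], with a drift depending affinely on $K$, whose values oscillate between $-1$ and $1$ as $K\downarrow C_\sigma^2=0$ (Theorem 5.1).

To our knowledge, these are the first nonexpansive differential games with finitely many actions, linear dynamics and quadratic payoff which have no limit value. Their coefficients need no tuning: matrices drawn from any density give a counterexample with probability one.

The source of the oscillation is arithmetic. Each player holds a sign; Player 1 wants the two signs to agree and Player 2 wants them to differ. A player reverses his sign by running a rotation with two frequencies until both angles are close to $\pi$, and he loses an amplitude of the order of the squared error. This is cheap when the ratio of the frequencies is close to a quotient of two odd integers. Which player has the cheaper reversals depends on the time scale. The main difficulty is to bound the number of reversals under an arbitrary control of the opponent, which we do with an almost conserved quantity.

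Section 2 defines the games, and Section 3 constructs a tracking strategy. Section 4 proves the results on the critical case, and Section 5 treats vanishing dissipation. The Appendix contains the number theory.

## 2 Formulation of the critical SDGs

Controls $u\in\mathcal U$ and $v\in\mathcal V$ are progressively measurable for the filtration of $B$, with values in compact sets $U$ and $V$. A strategy $\alpha\in\mathcal A$ is a map $\mathcal V\to\mathcal U$ such that, for each $t$, $v=v'$ a.e. on $[0,t]\times\Omega$ implies $\alpha(v)=\alpha(v')$ a.e. there. Strategies $\beta\in\mathcal B$ are defined symmetrically. As in [6], set
$$\rho^+(z)=\sup_{\beta}\inf_{u}\limsup_{T\to\infty}J(T,z,u,\beta(u)),\qquad
\rho^-(z)=\inf_{\alpha}\sup_{v}\liminf_{T\to\infty}J(T,z,\alpha(v),v).$$
We write $V_T(z)$ for either $\sup_\beta\inf_uJ$ or $\inf_\alpha\sup_vJ$. We write $W_\lambda(z)$ for either of the corresponding values of $\lambda E\int_0^\infty e^{-\lambda t}f\,dt$. All our statements hold for both choices.

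The assumptions of [6] are:

**(H1)** $b,\sigma,f$ are continuous in $(u,v)$.

**(H2)** They are Lipschitz in $z$, uniformly in $(u,v)$, with constant $C_\sigma$ for $\sigma$.

**(H3)** Inequality (1.3) holds with $K>C_\sigma^2$.

**(H4)** $\sigma$ is bounded.

**Remark 2.1.** Call $\alpha$ *sampled* if there are deterministic times $0=s_0<s_1<\cdots\to\infty$ such that $\alpha(v)$ on $[s_j,s_{j+1})$ depends only on $v|_{[0,s_j]}$. For such an $\alpha$ and any $\beta$, the iterates $u^{j+1}=\alpha(\beta(u^j))$ satisfy $u^{j+1}=u^j$ on $[0,s_j]$. They therefore define a control $u$ with $u=\alpha(\beta(u))$. Hence a bound which a sampled strategy guarantees against all $v$ holds for both the upper and the lower value. All strategies constructed below are sampled.

We now define the games. Let $U=V=\{0,1\}$, let $B$ be one-dimensional, and fix $K\ge0$. Let $A,A'$ belong to the space $\mathfrak{so}(4)$ of real skew-symmetric $4\times4$ matrices. Put
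$$\ell=(1,0,0,0),\qquad Q=\operatorname{diag}(0,1,1,1),$$
$$M(u)=uA-(1-u)Q,\qquad M'(v)=vA'-(1-v)Q.$$
The state is $z=(x,y)\in\mathbb C^4\times\mathbb C^4=\mathbb R^{16}$, and $x^1,y^1$ denote the first coordinates of $x,y$. Let $\Pi$ be the metric projection onto the ball $\mathbb D=\{|z|\le2\}$. The coefficients are
$$b(z,u,v)=\big(M(u)x,M'(v)y\big)-\frac K2z,\qquad \sigma(z)=i\sqrt K\,\Pi(z),\qquad f(z)=F(\Pi(z)),\tag{2.1}$$
where
$$F(x,y)=g(x^1,y^1),\qquad g(\xi,\zeta)=2|\zeta|^2-2|\xi|^2-\operatorname{Re}(\bar\xi\zeta).$$
The distinguished initial state is $z^*=(\ell,\ell)$.

**Lemma 2.1.** *The coefficients (2.1) satisfy (H1), (H2), (H4), the Isaacs condition, and (1.3) with $K=C_\sigma^2$. For $z=(x,y)\in\mathbb D$, we have $Z_t\in\mathbb D$ and $f(Z_t)=F(x_t,y_t)$, where*
$$\dot x_t=M(u_t)x_t,\qquad \dot y_t=M'(v_t)y_t,\qquad (x_0,y_0)=(x,y).\tag{2.2}$$
*Moreover, $\rho^\pm(z^*)$, $V_T(z^*)$ and $W_\lambda(z^*)$ belong to $[-1,1]$.*

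*Proof.* The map $\Pi$ is bounded and has Lipschitz constant $1$. The symmetric parts of $M(u)$ and $M'(v)$ are nonpositive. The controls enter the Hamiltonian through two separate summands. This proves the first assertion.

Along (2.2), $|x_t|$ and $|y_t|$ are nonincreasing. By Itô's formula, $Z_t=e^{i\sqrt KB_t}(x_t,y_t)$ solves (1.1), and $F$ is invariant under a common phase.

Starting from $z^*$, the vectors $x_t,y_t$ are real and have norm at most $1$. The choice $u\equiv0$ gives $F=2(y^1)^2-2-y^1\le1$. The choice $v\equiv0$ gives $F=2-2(x^1)^2-x^1\ge-1$. ∎

**Remark 2.2.** We have $-F(x,y)=F(-y,x)$. Thus the problem of Player 2 in the game $(A,A')$ from $(x,y)$ is the problem of Player 1 in the game $(A',A)$ from $(-y,x)$. It suffices to construct strategies for Player 1.

Call $A$ *regular* if $\ell,A\ell,A^2\ell,A^3\ell$ are linearly independent. Equivalently, $A$ has eigenvalues $\pm i\omega,\pm i\theta\omega$ with $\omega>0$ and $0<\theta<1$, and $\ell$ lies in neither of its two invariant planes. Regular matrices form an open set of full measure. On this set the *ratio* $A\mapsto\theta$ is a smooth submersion, as one sees by rescaling $A$ on one invariant plane. The quantities attached to $A'$ are denoted by $\omega',\theta'$.

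**Definition 2.1.** An *$\eta$-witness* for $(\theta,\theta')$ is a quadruple of integers $(p,q,p',q')$ such that $q,q'\ge1$, the numbers $p$, $q$ and $p'+q'$ are odd, and
$$q\,|q'\theta'-p'|+q'\,|q\theta-p|<\eta .$$
We write $\theta\succ\theta'$ if an $\eta$-witness exists for every $\eta>0$.

The relations $\theta\succ\theta'$ and $\theta'\succ\theta$ are compatible. By Lemma 6.1, both hold for almost every pair.

## 3 The construction of a tracking strategy

Throughout this section, $A,A'$ are regular, $\gamma,\eta\in(0,1]$, and an $\eta$-witness is fixed. Constants $C$ depend only on $\gamma,A,A'$, and can be chosen locally uniformly in $(A,A')$. In particular, they do not depend on $\eta$ or on the witness. All estimates are pathwise. Put
$$\varepsilon=|q\theta-p|,\qquad \varepsilon'=|q'\theta'-p'|,\qquad \tau=\frac{\pi q}{\omega},\qquad h=\tau+1,$$
$$T=\frac{qq'^2}{\eta},\qquad L(t)=q'^2\Big(1+\frac tT\Big).$$
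Definition 2.1 gives $\varepsilon,\varepsilon'\le\eta$, and
$$T\ge\frac1\eta,\qquad h\le Cq\le C\eta T,\qquad \varepsilon't\le L(t),\qquad qL(t)=\eta(T+t),\qquad \varepsilon^2L(t)\le\eta^2\Big(1+\frac tT\Big).\tag{3.1}$$

We first build a quantity which Player 2 can change only slowly or by dissipating energy. It uses the resonant angle familiar from averaging theory.

**Lemma 3.1.** *There are $k\ge1$, depending only and continuously on $A'$, and $\Psi\in C^2(\mathbb R^4)$ such that, for $|w|\le4$,*
$$|D\Psi(w)|\le Cq',\qquad |D\Psi(w)\cdot A'w|\le C\varepsilon',\tag{3.2}$$
$$|D\Psi(w)\cdot Qw|+\big|\Psi(w)-\operatorname{sgn}(w^1)|w^1|^k\big|\le Cq'^2|Qw|^2.\tag{3.3}$$

*Proof.* Identify $\mathbb R^4$ isometrically with $\mathbb C^2$ so that $A'(\zeta_1,\zeta_2)=(i\omega'\zeta_1,i\theta'\omega'\zeta_2)$ and $\ell=(c_1,c_2)$ with $c_1,c_2>0$. Then $c_1^2+c_2^2=1$. Let $\varphi_j=\arg\zeta_j$ and $k=3/\min(c_1^2,c_2^2)$, and set
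$$\Psi=\Big(\frac{|\zeta_1|}{c_1}\Big)^{kc_1^2}\Big(\frac{|\zeta_2|}{c_2}\Big)^{kc_2^2}\cos(p'\varphi_1-q'\varphi_2).$$
For $a\ge3$ and $n\in\mathbb Z$, the function $|\zeta|^ae^{in\arg\zeta}$ is $C^2$ on $\mathbb C$. Its derivatives of order $j\le2$ are $O((1+|n|)^j|\zeta|^{a-j})$. Since $|p'|\le q'+1$, we obtain $|D^j\Psi|\le Cq'^j$ on $\{|w|\le4\}$.

The flow of $A'$ preserves $|\zeta_1|$ and $|\zeta_2|$, and moves $p'\varphi_1-q'\varphi_2$ with speed $\omega'\varepsilon'$. This proves (3.2).

Since $p'+q'$ is odd, $\Psi(s\ell)=\operatorname{sgn}(s)|s|^k$ for $s\in\mathbb R$. At $s\ell\neq0$ the angular derivatives of $\Psi$ vanish, and $\partial\Psi/\partial|\zeta_j|=kc_j\Psi/|s|$. Also $D\Psi(0)=0$. Thus $D\Psi(s\ell)$ is always a multiple of $\ell$, and $D\Psi(w^1\ell)\cdot Qw=0$. As $w=w^1\ell+Qw$, Taylor's formula at $w^1\ell$ gives (3.3). ∎

Let $\nu$ range over $\{\pm\omega',\pm\theta'\omega'\}$, and let $P_\nu$ be the orthogonal projection of $\mathbb C^4$ onto the $i\nu$-eigenspace of $A'$. With $a_\nu(y)=(P_\nu y)^1$, we have $(e^{sA'}y)^1=\sum_\nu e^{i\nu s}a_\nu(y)$. This function of $s$ has mean zero and mean square
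$$m(y)=\sum_\nu|a_\nu(y)|^2\le\tfrac12|y|^2.$$
The inequality holds because $|a_\nu(y)|\le|P_\nu\ell|\,|P_\nu y|$ and $|P_\nu\ell|^2=|P_{-\nu}\ell|^2\le\frac12$. For $\xi\in\mathbb C$, define
$$G(\xi,y)=-2|\xi|^2+\max\big\{2|y^1|^2-|\operatorname{Re}(\bar\xi y^1)|,\ 2m(y)\big\}.$$
In particular,
$$G(\pm1,y)\le-1\qquad\text{for }y\in\mathbb R^4,\ |y|\le1.\tag{3.4}$$

Next we define the sign which Player 1 will follow. For use in Section 5 we allow a small forcing term $\chi$. Suppose that
$$\dot y_t=M'(v_t)y_t+\chi_t,\qquad |y_t|\le2,\qquad |\chi_t|\le2/T.\tag{3.5}$$
Fix $\xi\in\mathbb C$ with $|\xi|\le2$, and put
$$w_t=\operatorname{Re}(\bar\xi y_t)\in\mathbb R^4,\qquad \psi_t=\Psi(w_t),\qquad \kappa=\gamma^k/3.$$
Given $S_{0-}\in\{-1,1\}$, let $S_t\in\{-1,1\}$ be constant on each block $[jh,(j+1)h)$, $j\ge0$. It changes at time $jh$ exactly when $S_{jh-}\psi_{jh}\le-\kappa$. Let $N(t)$ be the number of changes in $[0,t]$.

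**Proposition 3.1.** *Under (3.5), for all $t\ge0$ we have $N(t)\le CL(t)$ and*
$$\int_0^tg(S_s\xi,y_s^1)\,ds\le\int_0^tG(\xi,y_s)\,ds+2\gamma t+C\sqrt\eta\,(T+t).\tag{3.6}$$

*Proof.* **Step 1.** We count the changes. Differentiating $|y_t|^2$ gives
$$\Delta(t):=\int_0^t(1-v_s)|Qy_s|^2ds\le2+\frac{4t}T.\tag{3.7}$$
The matrices are real, so $\dot w=M'(v)w+\operatorname{Re}(\bar\xi\chi)$ and $|Qw|\le2|Qy|$. Lemma 3.1 and (3.1) yield
$$\int_0^t|\dot\psi_s|\,ds\le C\big(\varepsilon't+q'^2\Delta(t)+q't/T\big)\le CL(t).\tag{3.8}$$
Between two consecutive changes of $S$, the function $\psi$ varies by at least $2\kappa$. Since $L\ge1$, it follows that $N(t)\le CL(t)$.

To prove (3.6), we estimate the last two terms in
$$g(S\xi,y^1)\le G(\xi,y)+(1-v)\big(|w^1|-Sw^1\big)+v\big(2|y^1|^2-2m(y)-Sw^1\big).\tag{3.9}$$

**Step 2.** We treat the times with $v=0$. At the start of every block, $S\psi>-\kappa$. By (3.8), the set $\{s\le t:S_s\psi_s<-2\kappa\}$ therefore meets at most $CL(t)$ blocks, and has measure at most $ChL(t)$.

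If $S\psi\ge-2\kappa$ and $Sw^1<-\gamma$, then $\psi$ differs from $\operatorname{sgn}(w^1)|w^1|^k$ by at least $\kappa$. By (3.3), this forces $|Qy|^2\ge1/(Cq'^2)$. By (3.7), such times in $[0,t]$ with $v=0$ have measure at most $CL(t)$.

At the remaining times with $v=0$, we have $|w^1|-Sw^1\le2\gamma$. Since $|w^1|\le4$, we conclude from (3.1) that
$$\int_0^t(1-v)\big(|w^1|-Sw^1\big)ds\le2\gamma t+C\eta(T+t).$$

**Step 3.** We treat the times with $v=1$. For $S=\pm1$, consider the polynomial
$$\phi_S(y)=\operatorname{Re}\Big[2\sum_{\nu\ne\nu'}\frac{a_\nu(y)\overline{a_{\nu'}(y)}}{i(\nu-\nu')}-S\bar\xi\sum_\nu\frac{a_\nu(y)}{i\nu}\Big].$$
Both $\phi_S$ and its gradient are bounded by $C$ on $\{|y|\le2\}$, and
$$D\phi_S(y)\cdot A'y=2|y^1|^2-2m(y)-S\operatorname{Re}(\bar\xi y^1).$$
Between changes of $S$, the last term of (3.9) is thus equal to
$$\frac d{ds}\phi_S(y_s)+D\phi_S(y_s)\cdot\big((1-v_s)Qy_s-\chi_s\big).$$
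By the Cauchy–Schwarz inequality, its integral over $[0,t]$ is at most
$$C\big(1+N(t)+\sqrt{t\Delta(t)}+t/T\big).$$
Here $1+N(t)+t/T\le CL(t)\le C\eta(T+t)$, and $\sqrt{t\Delta(t)}\le2(T+t)/\sqrt T\le2\sqrt\eta\,(T+t)$. This proves (3.6). ∎

Let $\mathcal G$ be the closure of the set of all fundamental matrices of $\dot x=M(u_t)x$, over all deterministic controls and all times $t\ge0$. Define $\mathcal G'$ likewise from $M'$. Both are compact semigroups of real contractions which contain the identity. Put
$$\Gamma(\xi,y)=\max_{\Phi\in\mathcal G'}G(\xi,\Phi y).$$
Along (2.2) we have $G(\xi,y_t)\le\Gamma(\xi,y_t)\le\Gamma(\xi,y)$. By (3.4), $\Gamma(\pm1,\ell)\le-1$.

**Proposition 3.2.** *Let $(x,y)\in\mathbb D$, $|\xi|\le2$ and $\mu=\min_\pm|x^1\mp\xi|$. Player 1 has a sampled strategy such that, against every control and for all $t\ge0$,*
$$\int_0^tF(x_s,y_s)\,ds\le\big(\Gamma(\xi,y)+10\mu+2\gamma\big)t+C\sqrt\eta\,T\Big(1+\frac tT\Big)^2.\tag{3.10}$$
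*Moreover, if $t$ is a multiple of $h$, then*
$$\min_\pm|x^1_t\mp\xi|\le\mu+C\eta\Big(1+\frac tT\Big).\tag{3.11}$$

*Proof.* Choose $S_{0-}$ with $|x^1-S_{0-}\xi|=\mu$, and define $S$ as above, with $\chi=0$. Whenever $S$ changes at time $jh$, Player 1 plays $u=1$ on $[jh,jh+\tau)$. We call this a rotation. At all other times he plays $u=0$. This strategy is sampled.

Since $p$ and $q$ are odd, the real orthogonal matrix $R=-e^{\tau A}$ has eigenvalues $1,1,e^{\pm i\pi(q\theta-p)}$. Hence $\|R-I\|\le\pi\varepsilon$ and
$$1-\langle R\ell,\ell\rangle=\tfrac12|R\ell-\ell|^2\le\tfrac12\pi^2\varepsilon^2.$$
Writing $x=x^1\ell+Qx$, we obtain, for $|x|\le2$,
$$|(Rx)^1-x^1|\le\pi^2\varepsilon^2+\pi\varepsilon|Qx|,\qquad |QRx|\le|Qx|+2\pi\varepsilon.\tag{3.12}$$
Let $d_n$ be the value of $|Qx|$ at the start of the $n$-th rotation. Each rotation is followed by at least one unit of time with $u=0$, so
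$$d_{n+1}\le\tfrac12(d_n+2\pi\varepsilon),\qquad\text{and hence}\qquad d_n\le2\pi\varepsilon+2^{1-n}d_1.\tag{3.13}$$

The product $S_tx_t^1$ is constant between rotations. A change of sign, together with its rotation, replaces $Sx^1$ by $S(Rx)^1$, where $S$ and $x$ are the values before the change. By (3.12) and (3.13), the first $N$ rotations change this product by at most $3\pi^2N\varepsilon^2+4\pi\varepsilon$ in total. Proposition 3.1 and (3.1) therefore give
$$|x_s^1-S_s\xi|\le\mu+C\eta(1+t/T)$$
at all times $s\le t$ outside the rotations. Taking left limits at multiples of $h$ proves (3.11).

The rotations occupy at most $\tau N(t)\le C\eta(T+t)$ units of time in $[0,t]$. Consequently,
$$\int_0^t|x_s^1-S_s\xi|\,ds\le\mu t+C\eta T(1+t/T)^2.$$
On $\{|\xi|,|\zeta|\le2\}$, the function $g$ is $10$-Lipschitz in its first variable. Thus (3.10) follows from (3.6). ∎

For $\lambda=1/T$, multiply (3.10) by $\lambda^2e^{-\lambda t}$ and integrate. The same strategy then guarantees
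$$\lambda\int_0^\infty e^{-\lambda t}F(x_t,y_t)\,dt\le\Gamma(\xi,y)+10\mu+2\gamma+5C\sqrt\eta.\tag{3.14}$$

## 4 The non-existence of the value of the critical SDGs

We first combine infinitely many time scales in a single strategy. This is possible because the losses in (3.11) can be made summable.

**Proposition 4.1.** *Let $A,A'$ be regular with $\theta\succ\theta'$. Let $z=(x,y)\in\mathbb D$, and let $\xi=(\Phi x)^1$ for some $\Phi\in\mathcal G$. Then*
$$\max\Big\{\rho^-(z),\ \liminf_{T\to\infty}V_T(z),\ \liminf_{\lambda\to0}W_\lambda(z)\Big\}\le\Gamma(\xi,y).$$

*Proof.* Fix $\varepsilon_0\in(0,1]$. Player 1 starts with a deterministic control on some interval $[0,t_0]$ such that $|x^1_{t_0}-\xi|\le\varepsilon_0$.

Suppose that $t_{j-1}$ has been defined. Let $C_j$ be the constant of Proposition 3.2 for $\gamma=1/j$. Choose $\eta_j$ and an $\eta_j$-witness such that the associated $h_j,T_j$ satisfy
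$$C_j\sqrt{\eta_j}\le2^{-j}\varepsilon_0,\qquad h_j\le T_j,\qquad T_j\ge j(1+t_{j-1}).$$
By (3.1), any sufficiently small $\eta_j$ will do. Let $t_j-t_{j-1}$ be a multiple of $h_j$ in $[T_j,2T_j]$. On $[t_{j-1},t_j)$, Player 1 uses the strategy of Proposition 3.2, always with the same $\xi$. The resulting strategy is sampled.

By (3.11), $\min_\pm|x^1_{t_j}\mp\xi|\le4\varepsilon_0$ for all $j$. By (3.10), the average of $F$ over $[t_{j-1},t_j]$ is at most
$$\Gamma(\xi,y)+40\varepsilon_0+2/j+9\cdot2^{-j}\varepsilon_0.$$
Since $F$ is bounded on $\mathbb D$ and $t_{j-1}/t_j\to0$, this strategy $\alpha$ satisfies
$$\limsup_{j\to\infty}\ \sup_vJ(t_j,z,\alpha(v),v)\le\Gamma(\xi,y)+40\varepsilon_0.$$
This proves the bounds for $\rho^-$ and $V_T$.

For $W_\lambda$, use Proposition 3.2 on all of $[t_0,\infty)$, with $\gamma=\varepsilon_0$ and a single $\eta$-witness. By (3.14),
$$W_{1/T}(z)\le\Gamma(\xi,y)+12\varepsilon_0+5C\sqrt\eta+O(t_0/T).$$
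Let $\eta\to0$, so that $T\to\infty$, and then let $\varepsilon_0\to0$. ∎

To compare the bounds for the two players, we introduce the largest attainable amplitude and the points at which it is attained:
$$r(x)=\max_{\Phi\in\mathcal G}|(\Phi x)^1|,\qquad \mathcal E(x)=\big\{(\Phi x)^1:\ \Phi\in\mathcal G,\ |(\Phi x)^1|=r(x)\big\}.$$
Define $r'$ and $\mathcal E'$ from $\mathcal G'$ in the same way. For regular $A$, the function $r$ is a norm, since $(e^{sA}x)^1\equiv0$ implies $x=0$. Put
$$\bar\rho(z)=2r'(y)^2-2r(x)^2,$$
$$\mathcal N=\big\{(x,y):\ \operatorname{Re}(\bar\xi\zeta)=0\text{ for some }\xi\in\mathcal E(x),\ \zeta\in\mathcal E'(y)\big\}.$$

**Lemma 4.1.** *Let $A,A'$ be regular. The set $\mathcal N$ is closed and Lebesgue-null in $\mathbb R^{16}$. If $z=(x,y)\notin\mathcal N$ and $\xi\in\mathcal E(x)$, then $\Gamma(\xi,y)<\bar\rho(z)$.*

*Proof.* Closedness follows from the compactness of $\mathcal G,\mathcal G'$ and the continuity of $r,r'$.

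The convex function $r^2$ is differentiable at almost every $x\ne0$. Fix such an $x$, and let $\xi=(\Phi x)^1\in\mathcal E(x)$. The function $r^2-|(\Phi\,\cdot)^1|^2$ has a minimum at $x$. Hence the gradient of $r^2$ at $x$, viewed in $\mathbb C^4=\mathbb R^8$, is the nonzero vector $2\xi\,\Phi^{\top}\ell$. Since $\Phi^{\top}\ell$ is real, this gradient determines the line $\mathbb R\xi$. Thus $\mathcal E(x)\subset\{\xi,-\xi\}$.

The same holds for $\mathcal E'(y)$ at almost every $y$, and $\mathcal E'(e^{is}y)=e^{is}\mathcal E'(y)$. So, for almost every $(x,y)$, the point $(x,e^{is}y)$ lies in $\mathcal N$ for only two values of $s\in[0,2\pi)$. Rotation invariance of Lebesgue measure and Fubini's theorem show that $\mathcal N$ is null.

Now let $z\notin\mathcal N$ and $\tilde y\in\mathcal G'y$. By compactness, it suffices to show that $G(\xi,\tilde y)<\bar\rho(z)$. Either $|\tilde y^1|<r'(y)$, or $\tilde y^1\in\mathcal E'(y)$ and $\operatorname{Re}(\bar\xi\tilde y^1)\neq0$. In both cases,
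$$2|\tilde y^1|^2-|\operatorname{Re}(\bar\xi\tilde y^1)|<2r'(y)^2.$$

It remains to prove that $m(\tilde y)<r'(y)^2$. We use the fact that a real trigonometric sum of mean zero which does not change sign on $[0,\infty)$ vanishes identically. Indeed, its square then has mean zero.

Put $\zeta(s)=(e^{sA'}\tilde y)^1$, so that $|\zeta(s)|\le r'(y)$ for $s\ge0$. If $m(\tilde y)=r'(y)^2$, the fact applied to $r'(y)^2-|\zeta|^2$ gives $\zeta(s)\in\mathcal E'(y)$ for all $s\ge0$. Applied to $\operatorname{Re}(\bar\xi\zeta)$, it shows that this function has a zero in $[0,\infty)$. This contradicts $z\notin\mathcal N$. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $K\ge0$, and suppose that*
$$A,A'\text{ are regular},\qquad \theta\succ\theta',\qquad \theta'\succ\theta.\tag{4.1}$$
*Then the game (2.1) has the following properties.*

*(i) For every $z\in\mathbb D$ outside the closed null set $\mathcal N$,*
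$$\rho^-(z)<\bar\rho(z)<\rho^+(z),$$
$$\liminf_{T\to\infty}V_T(z)<\bar\rho(z)<\limsup_{T\to\infty}V_T(z),$$
$$\liminf_{\lambda\to0}W_\lambda(z)<\bar\rho(z)<\limsup_{\lambda\to0}W_\lambda(z).$$

*(ii) At $z=z^*$, the three quantities on the left equal $-1$, and the three on the right equal $1$.*

*Condition (4.1) defines a dense $G_\delta$ subset of $\mathfrak{so}(4)^2$ of full Lebesgue measure. It holds, for example, for regular matrices with $\theta=\tanh1$ and $\theta'=1-\tanh1$.*

*Proof.* The left inequalities in (i) follow from Proposition 4.1 and Lemma 4.1. The symmetry of Remark 2.2 maps $\mathcal N$ to the corresponding set for $(A',A)$ and changes the sign of $\bar\rho$. This gives the right inequalities.

For (ii), apply Proposition 4.1 at $(\ell,\ell)$ with $\xi=1$, and to the game $(A',A)$ at $(-\ell,\ell)$ with $\xi=-1$. Then use $\Gamma(\pm1,\ell)\le-1$ and Lemma 2.1.

The existence of an $\eta$-witness is an open condition, so (4.1) defines a $G_\delta$ set. A submersion pulls null sets back to null sets. By Lemma 6.1 and Fubini's theorem, our set therefore has full measure, and so it is dense. The example is also verified in Lemma 6.1. ∎

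**Remark 4.1.** The gap $\rho^-<\rho^+$ comes from oscillation in time, and not from the advantage of using a strategy against a control. By Remark 2.1 and the proof of Proposition 4.1, both ergodic values at $z^*$ equal $1$ if both are defined with $\limsup$. Both equal $-1$ if they are defined with $\liminf$. So the choice of definition discussed in [6, Remark 2.2] matters in the critical case.

**Remark 4.2.** A real point $(x,y)$ with $x\ne0$ and $y\ne0$ never belongs to $\mathcal N$. Taking $K=0$, we obtain under (4.1) a deterministic game in $\mathbb R^8$ which has no limit value at any such point of the ball. In particular, nonexpansivity, a compact invariant set and the Isaacs condition do not suffice for the convergence results of [3, 4]. We do not claim that the dimensions $8$ and $16$ are minimal.

The next result shows that "almost every pair" cannot be replaced by "every regular pair". It also shows that divergence does not require irrational matrices.

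**Theorem 4.2.** *Let $K\ge0$ and $\varepsilon_0\in(0,1)$. Each of the following sets is dense in $\mathfrak{so}(4)^2$:*

*(i) the pairs for which $\rho^+(z^*)=\rho^-(z^*)=\lim V_T(z^*)=\lim W_\lambda(z^*)=-1$;*

*(ii) the pairs for which these four quantities equal $1$;*

*(iii) the pairs with rational entries for which both $V_T(z^*)$ and $W_\lambda(z^*)$ have lower limit at most $-1+\varepsilon_0$ and upper limit at least $1-\varepsilon_0$.*

*Proof.* Consider regular pairs with $\theta=p/q$ and $\theta'=p'/q'$, where $p,q,p'+q'$ are odd. They form a dense set. The same quadruple is then an $\eta$-witness for every $\eta$, and the strategy of Proposition 3.2 with $\xi=1$ does not depend on $\eta$. For $t\ge qq'^2$, take $\eta=qq'^2/t$ in (3.10). This gives
$$\frac1t\int_0^tF\,ds\le-1+2\gamma+4C\sqrt{qq'^2/t}.$$
Since $\gamma$ is arbitrary, (i) follows from Lemma 2.1 and, for $W_\lambda$, from integration by parts. Statement (ii) is symmetric.

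For (iii), take a pair satisfying (4.1) and an arbitrarily small compact neighbourhood of it consisting of regular pairs. Let $\gamma=\varepsilon_0/4$. Choose $\eta\le1$ such that, throughout this neighbourhood and for both orders of the players,
$$5C\sqrt\eta\le\varepsilon_0/2,\qquad \eta\le\min\{1/\theta-\theta,\ 1/\theta'-\theta'\}.$$
On a smaller neighbourhood, both $(\theta,\theta')$ and $(\theta',\theta)$ have $(\eta/4)$-witnesses. By Lemma 6.2, this neighbourhood contains a rational pair having $\eta$-witnesses with arbitrarily large $q$, in both orders. For that pair, (3.10) and (3.14) give
$$V_T(z^*)\le-1+\varepsilon_0,\qquad W_{1/T}(z^*)\le-1+\varepsilon_0$$
for arbitrarily large $T$. Remark 2.2 gives the bounds on the upper limits. ∎

## 5 Application to games with vanishing dissipation

One might try to assign a value to a critical game by approximating it with games covered by [6]. We show that the approximating values need not converge.

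For $\delta>0$, consider the game on $\mathbb R^4\times\mathbb R^4$ with $U=V=\{-1,0,1\}$, $\sigma=0$, $f=F\circ\Pi$, and
$$\dot x=M(1-|u|)x+\delta(u\ell-x),\qquad \dot y=M'(1-|v|)y+\delta(v\ell-y).\tag{5.1}$$
It satisfies (H1)–(H4) with $K=2\delta$ and $C_\sigma=0$, as well as the Isaacs condition. By [6, Theorem 4.2], its upper and lower ergodic values equal a constant $\rho_\delta$.

**Theorem 5.1.** *Under (4.1), and hence for almost every $(A,A')$,*
$$\liminf_{\delta\downarrow0}\rho_\delta=-1,\qquad \limsup_{\delta\downarrow0}\rho_\delta=1.$$

*Proof.* Start from $z^*$. Then $|x_t|,|y_t|\le1$ for all controls. The constant control $1$ keeps a player's state at $\ell$, so $|\rho_\delta|\le1$ as in Lemma 2.1.

Fix $\gamma,\eta\in(0,1]$ and an $\eta$-witness for $(\theta,\theta')$. Take $\delta=1/T\le\eta$. Then $y$ satisfies (3.5), with control $1-|v|$ and $\chi=\delta(v\ell-y)$. Define $S$ with $\xi=1$ and $S_{0-}=1$. Player 1 plays $u=0$ for a time $\tau$ after each change of $S$, and plays $u=S_t$ otherwise.

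A rotation now maps $x$ to $-e^{-\delta\tau}Rx$. Between rotations, $Qx$ decays at rate $1+\delta$. Hence (3.13) still holds, with $d_1=0$.

Put $\mu_t=1-S_tx_t^1\in[0,2]$, so that $\mu_{0-}=0$. By (3.12), a change of sign together with its rotation increases $\mu$ by at most $3\pi^2\varepsilon^2+\delta\tau$. Between rotations, $\dot\mu=-\delta\mu$. Integrating this equation and adding the time spent in rotations, we obtain
$$\int_0^t|x_s^1-S_s|\,ds=\int_0^t\mu_s\,ds\le N(t)\big(3\pi^2\varepsilon^2T+3\tau\big)\le C\eta(T+t).$$
The last inequality uses Proposition 3.1 and (3.1). Together with (3.4) and (3.6), this yields
$$\int_0^tF(x_s,y_s)\,ds\le(-1+2\gamma)t+C\sqrt\eta\,(T+t)\qquad\text{for all }t\ge0.$$
Hence $\rho_{1/T}\le-1+2\gamma+C\sqrt\eta$. Letting $\eta\to0$ and then $\gamma\to0$ gives the lower limit.

The dynamics of $y$ is invariant under $(y,v)\mapsto(-y,-v)$. The upper limit therefore follows as in Remark 2.2, with $S_{0-}=-1$. ∎

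## 6 Appendix: Rational approximation with prescribed parities

The first lemma uses a standard covering argument from metric Diophantine approximation. We include the details because of the parity conditions.

**Lemma 6.1.** *For every irrational $\theta'\in(0,1)$, almost every $\theta\in(0,1)$ satisfies $\theta\succ\theta'$ and $\theta'\succ\theta$. Both relations also hold for $\theta=\tanh1$ and $\theta'=1-\tanh1$.*

*Proof.* Let $p_n/q_n$ be the continued fraction convergents of $\theta'$. The vectors $(p_{n-1},q_{n-1})$ and $(p_n,q_n)$ have determinant $\pm1$. Together with their sum, they represent the three nonzero classes modulo $2$. The errors of consecutive convergents have opposite signs. So each nonzero class contains a vector $(p',q')$ with
$$1\le q'\le2q_n,\qquad |q'\theta'-p'|\le1/q_n.\tag{6.1}$$

Fix a class $\mathfrak c\in\{(1,1),(0,1)\}$ and an interval $I\subset(0,1)$. The number of pairs $(p,q)\equiv\mathfrak c$ with $1\le q\le X$ and $p/q\in I$ is $|I|X^2/8+O(X)$. Their greatest common divisors are odd, and division by an odd integer preserves the class. By Möbius inversion over odd divisors, the number of coprime pairs among them is $|I|X^2/\pi^2+O(X\log X)$.

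Let $0<\eta<\frac12$. Let $E_n$ be the union of the open intervals of radius $q_n^{-2}$ centred at the reduced fractions $p/q$ with $(p,q)\equiv\mathfrak c$ and $q\le\eta q_n$. These intervals are disjoint, since their centres are at least $(\eta q_n)^{-2}$ apart. Therefore
$$|E_n\cap I|\longrightarrow 2\eta^2|I|/\pi^2.$$
Thus $\bigcup_nE_n$ fills at least a fixed positive proportion of every interval in $(0,1)$. By the Lebesgue density theorem, it has full measure there.

If $\theta\in E_n$, then $q\le\eta q_n$ and $|q\theta-p|<\eta/q_n$ for some $(p,q)\equiv\mathfrak c$. With (6.1), this gives
$$q|q'\theta'-p'|+q'|q\theta-p|<3\eta.$$
For $\mathfrak c=(1,1)$, choose $(p',q')\equiv(0,1)$ to get a $3\eta$-witness for $(\theta,\theta')$. For $\mathfrak c=(0,1)$, choose $(p',q')\equiv(1,1)$ to get one for $(\theta',\theta)$. Letting $\eta\to0$ along a sequence proves the first assertion.

Now let $p_n/q_n$ be the convergents of Lambert's expansion $\theta=\tanh1=[0;1,3,5,7,\dots]$. The partial quotients tend to infinity, so $q_n|q_n\theta-p_n|\to0$. They are odd, so $(p_n,q_n)$ cycles through the three nonzero classes modulo $2$. The vector $(q_n-p_n,q_n)$ approximates $1-\theta$ with the same error, and this correspondence exchanges the classes $(1,1)$ and $(0,1)$. This gives witnesses in both orders. ∎

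**Lemma 6.2.** *(i) The regular matrices with rational entries and irrational ratio are dense in $\mathfrak{so}(4)$.*

*(ii) Let $A,A'$ be two such matrices, and let $0<\eta\le\min\{1/\theta-\theta,\ 1/\theta'-\theta'\}$. If $(\theta,\theta')$ has an $(\eta/4)$-witness, then it has $\eta$-witnesses with arbitrarily large $q$.*

*Proof.* (i) Put $\Sigma=\sum_{i<j}A_{ij}^2$ and $P=A_{12}A_{34}-A_{13}A_{24}+A_{14}A_{23}$. Then $\Sigma=\omega^2(1+\theta^2)$ and $|P|=\omega^2\theta$. The vectors
$$a^\pm=(A_{12}\pm A_{34},\ A_{13}\mp A_{24},\ A_{14}\pm A_{23})$$
form rational linear coordinates on $\mathfrak{so}(4)$, and $|a^\pm|^2=\Sigma\pm2P$. Hence
$$1/\theta+\theta=\Sigma/|P|,\qquad (1/\theta-\theta)^2=|a^+|^2|a^-|^2/P^2.\tag{6.2}$$
Consider the regular matrices such that, for some integer $j\ge1$, the vectors $ja^\pm$ are integral, with $ja^+\equiv(1,1,0)$ and $ja^-\equiv(1,0,0)$ modulo $2$. These matrices are rational and dense. For them, $j^4|a^+|^2|a^-|^2\equiv2\pmod4$, which is not a square. By (6.2), $\theta$ is irrational.

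(ii) By (6.2), $\theta$ is a quadratic irrational with conjugate $1/\theta$. The multipliers of the module $\mathbb Z+\mathbb Z\theta$ form an order in a real quadratic field. By Dirichlet's unit theorem, this order contains a unit $\Lambda>1$ with conjugate $1/\Lambda$. After replacing $\Lambda$ by a power, we may assume that it acts as the identity on the module modulo $2$.

Let $(p,q,p',q')$ be an $(\eta/4)$-witness. Define integers $p_n,q_n$, for $n\ge0$, by
$$q_n\theta-p_n=\Lambda^{-n}(q\theta-p).$$
They have the same parities as $p,q$. Subtracting this identity from its conjugate gives
$$q_n=\Lambda^nq+(\Lambda^n-\Lambda^{-n})\frac{q\theta-p}{1/\theta-\theta}.$$
The last fraction has modulus less than $\frac14$, so $\frac12\Lambda^nq\le q_n\le2\Lambda^nq$.

Construct $\Lambda'$ and $(p'_{n'},q'_{n'})$ from $\theta'$ in the same way. By Dirichlet's approximation theorem, there are arbitrarily large $n,n'$ with $\frac12\le\Lambda^n/(\Lambda')^{n'}\le2$. For these indices,
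$$q_n|q'_{n'}\theta'-p'_{n'}|+q'_{n'}|q_n\theta-p_n|\le4\big(q|q'\theta'-p'|+q'|q\theta-p|\big)<\eta,$$
and $q_n$ is arbitrarily large. ∎
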